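# Beyond Binary Label Flips: Sharp Loss–Gradient-Noise Scaling for Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse-square-root loss reweighting assumes that the gradient variance of a domain is proportional to its optimal loss. Li et al. (2026) proved this for binary Gaussian logistic regression as the rate of uniform label flips tends to zero. We study the same relation for any number of classes $K$, any label law and any optimal loss $\ell$. In dimension $d$, the total gradient variance always lies between $(d-K+1)\ell/(3K2^K)$ and $15d\ell$. For $d\ge K$, the lower bound is optimal up to an absolute constant. For large vocabularies the exponent changes. If $d\ge4$, the variance is at least of order $d\ell^{3/2}/\log^3(eK/\ell)$, and the exponent $3/2$ cannot be improved. The linear law first fails by a power of the loss when $K$ is of order $\log(1/\ell)$.

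## 1 Introduction

Training on a data mixture requires a loss coefficient for each domain. Li et al. (2026) weight a domain with loss $\ell$ by $\ell^{-1/2}$, so that all domains contribute gradient noise of similar size. Their Theorem 1 supports this choice for Gaussian features and halfspace labels flipped with probability $\rho\downarrow0$. In that model, the gradient variance at the optimum is $\Theta(\ell)$ in every direction orthogonal to the classifier, so the root-mean-square gradient norm is $\Theta(\sqrt{d\ell})$.

Three questions remain. The proof uses the exact form of the label noise, which is unknown in practice. Comparing domains requires constants that are uniform across domains. Finally, the model has two classes, whereas a language model has tens of thousands.

We keep the Gaussian features and remove the restrictions on the labels. There are three contributions.

- **A linear law for arbitrary labels.** For each $K$, gradient variance is proportional to optimal loss, with explicit constants valid for every label law and every noise level (Theorem 1(a,b)).
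- **A three-halves law for large vocabularies.** The variance per dimension is at least $\ell^{3/2}$, up to a factor polylogarithmic in $K/\ell$ (Theorem 1(c)).
- **Matching examples.** The factor $1/(K2^K)$ and the exponent $3/2$ are both optimal (Theorem 2). In particular, no linear law holds uniformly in the vocabulary size, even up to logarithms.

## 2 Loss Controls Gradient Noise for Every Label Law

We first state the bounds and then show that the lower bounds are sharp.

### 2.1 From Binary Flips to Arbitrary Labels

Let $x\sim\mathcal N(0,I_d)$. Let $y\in\{1,\dots,K\}$, $K\ge2$, have any conditional law given $x$. For $W\in\mathbb R^{K\times d}$ with rows $w_1,\dots,w_K$, set
$$z=Wx,\qquad p=\operatorname{softmax}(z),\qquad L(W)=\mathbb E[-\log p_y].$$
We assume only that $L$ has a minimizer, and we fix one, denoted $W$. Write
$$\ell=L(W),\qquad \Lambda=\log(eK/\ell),\qquad V=\operatorname{span}\{w_j-w_k\}.$$
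The per-example gradient is $g=(p-e_y)x^\top$. Let $\Sigma$ be its covariance, and let $\nu(v)$ be its variance along a feature direction $v$, summed over the classes. Since $\mathbb Eg=0$,
$$\operatorname{tr}\Sigma=\mathbb E\|g\|_F^2,\qquad \nu(v)=\mathbb E\|gv\|^2 .$$
The letters $c,C$ denote positive absolute constants.

**Theorem 1 (Loss–gradient-noise scaling for arbitrary labels).** *For every such label law and every unit vector $v\perp V$:*

*(a)* $\displaystyle \nu(v)\le15\,\ell\quad$ *and* $\quad\operatorname{tr}\Sigma\le15\,d\,\ell$.

*(b)* $\displaystyle \nu(v)\ge\frac{\ell}{3K2^K}\quad$ *and* $\quad\displaystyle\operatorname{tr}\Sigma\ge\frac{(d-K+1)\,\ell}{3K2^K}$.

*(c) If $d\ge4$, then* $\displaystyle\operatorname{tr}\Sigma\ge c\,\frac{d\,\ell^{3/2}}{\Lambda^3}$.

*The trace bounds also hold when $V=\mathbb R^d$.*

The proof is in Appendices B.1–B.3. Part (c) allows $K\gg d$. It fails for $d=3$ (Appendix B.4).

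For $K=2$, the rows of $g$ are the logistic gradient and its negative. In the notation of Li et al., $\nu(v)=2v^\top\Sigma_\rho v$ and $\operatorname{tr}\Sigma=2\operatorname{tr}\Sigma_\rho$. Parts (a) and (b) therefore contain their orthogonal-variance, trace and root-mean-square conclusions. Their model also turns out to be extremal.

**Proposition 1 (Optimal binary constant).** *If $K=2$, then for every label law and unit vector $v\perp V$,*
$$\nu(v)\ge\frac{12\log2-6}{\pi^2}\,\ell .$$
*Uniform flips attain this constant in the limit $\rho\downarrow0$.*

### 2.2 Large Vocabularies Break the Linear Law

**Theorem 2 (Sharpness).**

*(a) For all $d\ge K\ge2$, some label law satisfies*
$$\operatorname{tr}\Sigma\le\frac{44\,(d-K+1)\,\ell}{K2^K}.$$
*If $K\ge4$, its loss can be made arbitrarily small.*

*(b) For every $\varepsilon>0$, there is a sequence of label laws with $\ell\to0$, $K=O_\varepsilon(\log(1/\ell))$ and $\operatorname{tr}\Sigma\le d\,\ell^{3/2-\varepsilon}$.*

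*(c) There is a sequence of label laws with $\ell\to0$, $K=\ell^{-1/2+o(1)}$ and $\operatorname{tr}\Sigma\le C\,d\,\ell^{3/2}/\Lambda$.*

*In (b) and (c), any $d\ge K$ may be used.*

The proof is in Appendix B.4.

**The transition occurs at $K\asymp\log(1/\ell)$.** Let $\ell\to0$ with $d\ge K$. If $K=o(\log(1/\ell))$, Theorem 1 gives $\operatorname{tr}\Sigma=d\,\ell^{1+o(1)}$ for every label law. By Theorem 2(b), $O(\log(1/\ell))$ classes already bring the exponent arbitrarily close to $3/2$. By Theorem 1(c), polynomially many classes cannot take it further.

**Simple label noise suffices.** The low-loss examples approach a deterministic linear teacher whose class 1 is relabeled as class 2 at a constant rate. The remaining classes occupy almost all of the region where the margin $s$ between classes 1 and 2 is small. At a large margin $s$, a point contributes about $se^{-s}$ to the predictive entropy, whose mean is $\ell$. If correctly labeled, it contributes only about $e^{-2s}$ to the variance per dimension.

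## 3 Consequences for Inverse-Square-Root Reweighting

Give a domain the coefficient $\ell^{-1/2}$, and write $\operatorname{RMS}(g)=(\mathbb E\|g\|_F^2)^{1/2}$. For $d\ge4$, Theorem 1 gives
$$c\,\frac{\ell^{1/4}}{\Lambda^{3/2}}\;\le\;\frac{\operatorname{RMS}(\ell^{-1/2}g)}{\sqrt d}\;\le\;\sqrt{15}.$$
If $d\ge2K$, the middle quantity is also at least $(6K2^K)^{-1/2}$.

For fixed $K$, the rule therefore balances noise up to a constant with no assumption on how the domains are labeled. For every $K$, it keeps the weighted noise bounded. For large $K$, it can underweight a low-loss domain by a factor $\ell^{1/4}$, and up to logarithms this is the worst case.

## 4 Conclusion

For Gaussian features, the proportionality between optimal loss and gradient variance does not depend on the label-noise model, but it does depend on the number of classes. Its best lower constant has order $1/(K2^K)$, and the worst-case exponent for large vocabularies is $3/2$. A factor $\Lambda^2$ remains between Theorems 1(c) and 2(c).

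## Appendix A: Related Work

**Noise proportional to loss.** Ziyin et al. (2021) and Mori et al. (2021) relate SGD noise to the loss, mainly through square-loss theory and experiments. Upper bounds of this kind are standard for smooth nonnegative losses (Srebro et al., 2010). Emmanouilidis et al. (2026) give one for softmax regression with bounded features. Theorem 1(a) is a Gaussian counterpart of these bounds. Our main contribution is the lower bounds and their sharpness.

**Binary logistic regression.** The closest result is Theorem 1 of Li et al. (2026). Chardon et al. (2024) bound gradients from above and Hessians from below in terms of the signal strength, including under misspecification. Ky (2026) proves a square-root relation between loss and Fisher width along gradient flow for a noiseless Gaussian teacher. All three works treat two classes.

**Multiclass Gaussian models.** Kühn et al. (2026) analyze online softmax learning with fixed $K$, an orthonormal noiseless teacher and a permutation-symmetric student. In their boundary-layer expansion, loss and gradient noise have the same order. Theorem 2 shows that this does not extend uniformly to general teachers and label laws. Diakonikolas et al. (2026) find a different exponential dependence on the number of classes under Gaussian inputs, in a lower bound for the multiclass perceptron.

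**Tools.** The equality of optimal log-loss and predictive entropy is the classical duality between maximum likelihood and maximum entropy (see Berger et al., 1996). The geometric input to Theorem 1(c) is the cross-ratio isoperimetric inequality of Lovász and Vempala (2007).

## Appendix B: Theory

### B.1 Notation and Basic Identities

Let $\gamma$ be standard Gaussian measure, $\phi$ the standard normal density, and $\mathbb E[F;B]=\mathbb E[F\mathbf 1_B]$. Let $\hat y$ be the smallest index maximizing $z_k$, and define
$$\Delta_j=z_{\hat y}-z_j,\qquad \Delta=\min_{j\ne\hat y}\Delta_j,\qquad A=\sum_{j\ne\hat y}e^{-\Delta_j},\qquad q=1-p_{\hat y}=\frac A{1+A}.$$
These quantities depend only on the projection of $x$ onto $V$. The function $q$ is nonincreasing along rays from the origin.

Set $R=\|p-e_y\|^2$ and $N=\mathbb ER\in(0,2]$. Then $\operatorname{tr}\Sigma=\mathbb E[\|x\|^2R]$ and $\nu(v)=\mathbb E[(v^\top x)^2R]$. Directly from the definitions,
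$$q^2\le(1-p_y)^2\le R\le2(1-p_y)^2,\qquad q\ge\frac1{1+e^{\Delta}}.\tag{1}$$

Let $H$ denote Shannon entropy and $\sigma(s)=1/(1+e^{-s})$. The entropy of a binary prediction with margin $s\ge0$ is $h(s)=\log(1+e^{-s})+s\sigma(-s)$. It satisfies
$$\tfrac12(1+s)e^{-s}\le h(s)\le(1+s)e^{-s}.\tag{2}$$

The radius and direction of $x$ are independent. Applying Chebyshev's association inequality to the radius gives
$$\mathbb E[\psi(\|x\|)F(x)]\le\mathbb E\psi(\|x\|)\;\mathbb EF(x)\tag{3}$$
whenever $\psi\ge0$ is nondecreasing and $F\ge0$ is nonincreasing along rays.

**Lemma 1.** $\ \mathbb Eq\le\ell=\mathbb EH(p)\le\mathbb E[q\log(eK/q)]$. *Moreover, $\Lambda\ge\max\{2,\tfrac12\log K\}$.*

*Proof.* The first inequality follows from $q\le1-p_y\le-\log p_y$. Next,
$$-\log p_y-H(p)=\langle p-e_y,z\rangle=\langle g,W\rangle,$$
and the right side has mean zero. The grouping bound for entropy gives
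$$H(p)\le-(1-q)\log(1-q)+q\log(K/q)\le q\log(eK/q).$$
Finally, $\ell=\mathbb EH(p)\le\log K\le\min\{K/e,\sqrt K\}$, which gives the bound on $\Lambda$. ∎

### B.2 Proof of the Linear Bounds

**Proof of Theorem 1(a).** Let $U$ be either $(v^\top x)^2$ or $\|x\|^2/d$. Then $\mathbb EU=1$ and $\mathbb Ee^{U/4}\le\sqrt2$, using Jensen's inequality in the second case.

Apply $t\le e^{t-1}$ with $t=U/4+\log p_y$. Since $p_y\le q$ when $y\ne\hat y$,
$$U\mathbf 1_{\{y\ne\hat y\}}\le-4\log p_y+4q\,e^{U/4-1}.$$
By (1), $R\le2(1-p_y)\le2q+2\cdot\mathbf 1_{\{y\neq\hat y\}}$. Hence
$$\mathbb E[UR]\le8\ell+2\,\mathbb E\big[q\,(U+4e^{U/4-1})\big]\le8\ell+2\Big(1+\frac{4\sqrt2}{e}\Big)\mathbb Eq\le15\ell .$$
The middle step uses independence for the first choice of $U$ and (3) for the second. ∎

**Lemma 2 (Dilation).** *With $n=\dim V$, we have $\ell\le2^{n+2}(n+1+\log K)\,\mathbb Eq^2$.*

*Proof.* If $F\ge0$ depends only on the projection onto $V$, then
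$$t^n\,\mathbb EF(tx)=(2\pi)^{-n/2}\int_VF(u)\,e^{-\|u\|^2/(2t^2)}\,du\quad\text{is nondecreasing in }t>0.\tag{4}$$
Put $A'=A(x/2)$. Since $A(x)\le A'^2$,
$$q(x)\le\frac{A'^2}{1+A'^2}\le\frac{2A'^2}{(1+A')^2}=2q(x/2)^2 .$$
Applying (4) to $F=q^2$ at $t=1/2$ and $t=1$ gives
$$\mathbb Eq\le2^{n+1}\,\mathbb Eq^2.\tag{5}$$

Next,
$$-\frac{d}{dt}q(tx)\Big|_{t=1}=\frac{\sum_{j\ne\hat y}\Delta_je^{-\Delta_j}}{(1+A)^2}\ge\Delta\,q(1-q).$$
The derivative is uniformly bounded for $t$ near 1, so we may differentiate (4) with $F=q$. This gives $\mathbb E[\Delta q(1-q)]\le n\,\mathbb Eq$.

If $q\le1/2$, then $\Delta q\le2\Delta q(1-q)$. If $q>1/2$, then $1<A\le Ke^{-\Delta}$, so $\Delta\le\log K$. Thus $\mathbb E[\Delta q]\le(2n+\log K)\,\mathbb Eq$. By Lemma 1 and $q\ge e^{-\Delta}/2$,
$$\ell\le\mathbb E[q(\Delta+2+\log K)]\le2(n+1+\log K)\,\mathbb Eq .$$
Combine this with (5). ∎

**Proof of Theorem 1(b).** We have $n\le K-1$ and $\log K\le K/e$, so Lemma 2 gives $\ell\le3K2^K\,\mathbb Eq^2$. By (1) and independence, $\nu(v)\ge\mathbb Eq^2$. Summing over an orthonormal basis of $V^\perp$ gives the trace bound. ∎

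### B.3 Proof of the Three-Halves Bound

Set
$$M=\log(eK/N)\ge1,\qquad\text{so that}\qquad Ke^{-M}=N/e .$$
Define the decision cones and their unit-margin parts by
$$\mathcal C_k=\{x:z_k\ge z_i\text{ for all }i\},\qquad D_k=\{x:z_k\ge z_i+1\text{ for all }i\ne k\}.$$
The sets $D_k$ are closed, convex and disjoint. The complement of their union is $G=\{\Delta<1\}$. By (1),
$$\gamma(G)\le(1+e)^2N\le14N,\qquad\Pr(p_y\le1/2)\le4N.\tag{6}$$

We first show that, apart from a small total error, each class receives its predicted probability inside a single set $D_k$. We then bound $q$ on the sets $D_k$ far from the origin by stationarity, and on those near the origin by a translation argument.

For distinct points $u,u'$ of a convex body $\Omega$, write the chord through them as $\{u+t(u'-u):-\alpha\le t\le1+\beta\}$. Their cross-ratio distance is $d_\Omega(u,u')=(1+\alpha+\beta)/(\alpha\beta)$. The distance between two sets is the infimum over pairs of points. We use the following result.

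> **Cross-ratio isoperimetry** (Lovász and Vempala, 2007, Theorem 2.5). Let $\pi$ be a probability measure with a log-concave density whose support is a convex body $\Omega$. For every measurable partition $\Omega=S_1\cup S_2\cup S_3$,
> $$\pi(S_3)\ge d_\Omega(S_1,S_2)\,\pi(S_1)\,\pi(S_2).$$

**Lemma 3 (One region per class).** *There is a map $j\mapsto k(j)$ on $\{1,\dots,K\}$ such that*
$$\Xi(x)=\sum_jp_j(x)\,\mathbf 1_{\{x\notin D_{k(j)}\}}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le127\,MN .$$

*Proof.* Fix $j$. The set $B_j=\{x:\Delta_j(x)\le M\}$ is a closed convex neighborhood of the origin. The function $\log p_j=z_j-\log\sum_ie^{z_i}$ is concave in $x$. Hence the finite measure $d\mu_j=p_j\mathbf 1_{B_j}\,d\gamma$ has a log-concave density. Let $\Omega$ be the intersection of $B_j$ with a closed ball centered at the origin.

We claim that $d_\Omega(u,u')\ge1/M$ whenever $u\in D_k\cap\Omega$, $u'\in D_l\cap\Omega$ and $k\ne l$. Consider the affine functions
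$$f_i(t)=(w_i-w_j)^\top\big(u+t(u'-u)\big).$$
They are at most $M$ on $[-\alpha,1+\beta]$, and $f_k(0)\ge0$ and $f_l(1)\ge0$. The difference $f_l-f_k$ is at most $-1$ at $t=0$ and at least $1$ at $t=1$. So $f_l$ has slope at least $1$, or $f_k$ has slope at most $-1$.

In the first case, $\beta\le f_l(1+\beta)\le M$. In the second, $\alpha\le f_k(-\alpha)\le M$. Since $d_\Omega(u,u')\ge1/\min\{\alpha,\beta\}$, the claim follows.

Write $m_k=\mu_j(D_k)$, $S=\sum_km_k$ and $b=\mu_j(G)$. For $I\subseteq\{1,\dots,K\}$, partition $\Omega$ by intersecting it with $\bigcup_{k\in I}D_k$, $\bigcup_{k\notin I}D_k$ and $G$. Apply isoperimetry to the normalized restriction of $\mu_j$, and let the radius of the ball tend to infinity. This gives
$$\Big(\sum_{k\in I}m_k\Big)\Big(\sum_{k\notin I}m_k\Big)\le Mb\,(S+b).$$
For a uniformly random $I$, the left side has mean
$$\tfrac14\sum_km_k(S-m_k)\ge\tfrac14S\,\big(S-\max_km_k\big).$$
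Choose $k(j)$ to maximize $m_k$. If $b\le S$, we obtain $S-m_{k(j)}\le8Mb$. If $b>S$, the same inequality is trivial. Therefore $\mu_j(D_{k(j)}^c)\le9M\mu_j(G)$.

Finally, $\sum_j\mu_j(G)\le\gamma(G)$ because $\sum_jp_j=1$, and $p_j\le e^{-M}$ outside $B_j$. By (6),
$$\mathbb E\,\Xi\le9M\gamma(G)+Ke^{-M}\le127MN.\qquad∎$$

**Lemma 4.** $\ N\ge c\,\ell^{3/2}/\Lambda^3$.

*Proof.* Let $\mathcal K=\{k:D_k\ne\emptyset\}$. For $k\in\mathcal K$, let $b_k$ be the point of $D_k$ nearest the origin, and put $r_k=\|b_k\|>0$ and $u_k=b_k/r_k$. By convexity,
$$u_k^\top x\ge r_k\quad\text{for }x\in D_k.\tag{7}$$
Let $X=\max_{k\in\mathcal K}|u_k^\top x|$, with $X=0$ if $\mathcal K$ is empty. Integrating the bound $\Pr(X>t)\le2Ke^{-t^2/2}$ gives
$$\mathbb E\big(X-\sqrt{2M}\big)_+\le N,\qquad \mathbb EX\le4\sqrt M.\tag{8}$$

Let $J=\{j:k(j)\in\mathcal K,\ k(j)\ne j\}$ and $F_j=\mathbb E[p_j;D_{k(j)}]$. If $j\ne\hat y$ and $x\in D_{k(j)}$, then $k(j)=\hat y$, so $j\in J$. Hence
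$$\mathbb Eq\le\mathbb E\,\Xi+\sum_{j\in J}F_j.\tag{9}$$
We split this sum at a radius $r>0$.

*Regions far from the origin.* Row $j$ of the equation $\mathbb Eg=0$ reads $\mathbb E[p_jx]=\mathbb E[\mathbf 1_{\{y=j\}}x]$. For $j\in J$, take the inner product with $u_{k(j)}$ and use (7):
$$r_{k(j)}F_j\le\mathbb E\big[p_j\,u_{k(j)}^\top x;D_{k(j)}\big]\le\mathbb E\Big[X\big(\mathbf 1_{\{y=j\}}+p_j\mathbf 1_{\{x\notin D_{k(j)}\}}\big)\Big].$$
Summing gives $\sum_{j\in J}r_{k(j)}F_j\le\mathbb E[XY]$, where $Y=\mathbf 1_{\{y\in J\}}+\Xi\le2$.

Suppose $y\in J$ and $p_y>1/2$. Then $\hat y=y\ne k(y)$, so $x\notin D_{k(y)}$ and $\Xi>1/2$. By (6), it follows that $\Pr(y\in J)\le4N+2\,\mathbb E\,\Xi$. Lemma 3 then gives $\mathbb EY\le CMN$. By (8), $\mathbb E[XY]\le\sqrt{2M}\,\mathbb EY+2N$. Therefore
$$\sum_{j\in J:\ r_{k(j)}>r}F_j\le\frac{CM^{3/2}N}{r}.\tag{10}$$

*Regions near the origin.* For $k\in\mathcal K$, translation by $Mb_k$ increases every difference $z_k-z_i$, $i\ne k$, by at least $M$. Thus $\mathcal C_k+Mb_k\subseteq\mathcal C_k$, and $q\le Ke^{-M}\le N$ on the translated cone. The remaining layer $T_k=\mathcal C_k\setminus(\mathcal C_k+Mb_k)$ has measure
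$$\gamma(T_k)=\mathbb E\big[1-e^{-Mb_k^\top x-M^2r_k^2/2};\mathcal C_k\big]\le\mathbb E\big[Mr_kX+\tfrac12M^2r_k^2;\mathcal C_k\big].$$
The rows $w_k$, $k\in\mathcal K$, are distinct, so these cones overlap only in null sets. For $T=\bigcup_{r_k\le r}T_k$, (8) gives
$$\gamma(T)\le\min\big\{1,\ 4M^{3/2}r+\tfrac12(Mr)^2\big\}\le5M^{3/2}r .$$
On $D_k$, the probabilities $p_j$ with $j\in J$ and $k(j)=k$ sum to at most $q$. By Cauchy–Schwarz and $\mathbb Eq^2\le N$,
$$\sum_{j\in J:\ r_{k(j)}\le r}F_j\le N+\mathbb E[q;T]\le N+\sqrt{5M^{3/2}rN}.\tag{11}$$

*Combining the bounds.* Take $r=M^{1/2}N^{1/3}$. Since $N\le2$, Lemma 3 and (9)–(11) give $\mathbb Eq\le CMN^{2/3}$. By Lemma 1 and $q\log(N/q)\le N$,
$$\ell\le M\,\mathbb Eq+N\le CM^2N^{2/3}.\tag{12}$$

It remains to replace $M$ by $\Lambda$. Inserting $M^2\le144e^{M/6}$ in (12) gives $\ell\le CK^{1/6}N^{1/2}$, so $N\ge c\ell^2/K$. Hence $M\le2\Lambda+C\le C\Lambda$, and (12) proves the lemma. ∎

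**Proof of Theorem 1(c).** For $0<\theta<1$, the chi-square Chernoff bound gives $\Pr(\|x\|^2\le\theta d)\le(e\theta)^{d/2}$. Choose $\theta=(N/4)^{2/d}/e$, so that this probability is at most $N/4$. Since $R\le2$ and $d\ge4$,
$$\operatorname{tr}\Sigma\ge\theta d\,\mathbb E[R;\|x\|^2>\theta d]\ge\frac{\theta dN}2\ge\frac{d\,N^{1+2/d}}{4e}.$$

Put $\zeta=\ell/\Lambda^2$. Lemma 4 says that $N\ge c\zeta^{3/2}$. Since $n\le d$ and $d+1+\log K\le2^d\Lambda$, Lemma 2 gives $N\ge4^{-d-1}\zeta$. Interpolating,
$$N^{1+2/d}=N^{1-4/d}\,N^{6/d}\ge\big(c\zeta^{3/2}\big)^{1-4/d}\big(4^{-d-1}\zeta\big)^{6/d}\ge c'\zeta^{3/2},$$
where $c'>0$ is absolute. This proves the claim. ∎

### B.4 Proof of Theorem 2

**Model instance.** Let
$$P=\{\xi\in\mathbb R^m:\eta_i^\top\xi\le1,\ i=1,\dots,K-2\}$$
be a regular simplex or a cube centered at the origin, with one inequality per facet. Split $x=(t,\xi,x')\in\mathbb R\times\mathbb R^m\times\mathbb R^{d-m-1}$. For $a>0$, set
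$$s=at,\qquad\Gamma=\{x:\max_i\eta_i^\top\xi<s\},\qquad\Psi(u)=\Pr(\xi\in uP)\quad(u\ge0).$$
The set $\Gamma$ is a cone on which $s>0$. For every $F\ge0$,
$$\mathbb E[F(s);\Gamma]=\frac1a\int_0^\infty F(u)\,\Psi(u)\,\phi(u/a)\,du.\tag{13}$$

**Lemma 5.** *Suppose $\Psi(a)\ge1/2$. There is a family of label laws, each admitting a minimizer, along which*
$$\ell\to\ell_\infty=\mathbb E[h(s);\Gamma],\qquad\operatorname{tr}\Sigma\to T_\infty\le2\,\mathbb E\big[\|x\|^2e^{-2s};\Gamma\big]+\frac{18\,d\,\ell_\infty}a .$$

*Proof.* For $\lambda>0$, let $W$ have the logits
$$z_1=0,\qquad z_2=-s,\qquad z_{i+2}=\lambda(\eta_i^\top\xi-s).$$
As $\lambda\to\infty$, we have $p\to(\sigma(s),\sigma(-s),0,\dots,0)$ on $\Gamma$. Almost everywhere outside $\Gamma$, $p$ tends to some $e_j$ with $j\ge3$. By dominated convergence,
$$\rho_\lambda:=\frac{\mathbb E[(p_1+p_2)\,\sigma(-s)\,t]}{\mathbb E[(p_1+p_2)\,t]}\ \longrightarrow\ \rho_\infty=\frac{\mathbb E[\sigma(-s)\,t;\Gamma]}{\mathbb E[t;\Gamma]}\in(0,\tfrac12).$$
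For large $\lambda$, let the conditional law of $y$ given $x$ be
$$\big((1-\rho_\lambda)(p_1+p_2),\ \ \rho_\lambda(p_1+p_2),\ \ p_3,\dots,p_K\big).$$

Rows $3,\dots,K$ of $\mathbb Eg$ vanish. Row 1 is the negative of row 2, which equals
$$\mathbb E\big[(p_1+p_2)(\sigma(-s)-\rho_\lambda)\,x\big].$$
Its $t$-component vanishes by the choice of $\rho_\lambda$, and its $x'$-component vanishes by independence. The orthogonal symmetries of $P$ permute the $\eta_i$ and preserve $p_1+p_2$. They therefore fix the $\xi$-component, which must then be zero. Thus $\mathbb Eg=0$, and $W$ minimizes the convex function $L$.

Lemma 1 and dominated convergence now give $\ell\to\ell_\infty$ and
$$\operatorname{tr}\Sigma\to2\,\mathbb E\Big[\|x\|^2\big((1-\rho_\infty)\sigma(-s)^2+\rho_\infty\sigma(s)^2\big);\Gamma\Big]\le2\,\mathbb E[\|x\|^2e^{-2s};\Gamma]+2d\rho_\infty .$$
On $\Gamma$ we have $\sigma(-s)t\le h(s)/a$. Also $\mathbb E[t;\Gamma]\ge\Psi(a)\int_1^\infty t\phi(t)\,dt>1/9$. Hence $\rho_\infty\le9\ell_\infty/a$. ∎

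It suffices to prove each low-loss bound of Theorem 2, with slack, for $(\ell_\infty,T_\infty)$ and then take $\lambda$ large.

**Proof of Theorem 2(a).** Let $K\ge4$ and $m=K-3$. Fix a centered regular simplex $P_0$, take $P=\delta P_0$ and $a=\delta^{-2}$, and let $\delta\downarrow0$. Then $\Psi(a)\to1$ and $\ell_\infty\le2/a\to0$. For a constant $c_0>0$ depending on $P_0$,
$$\delta^{-m}\,\Psi(u)\,\phi(u/a)\ \uparrow\ c_0u^m .$$
On $\Gamma$ we have $t^2+\|\xi\|^2=O(\delta^2s^2)$, while $x'$ is independent of $(t,\xi)$. Lemma 5, (13) and (2) give
$$\limsup_{\delta\downarrow0}\frac{T_\infty}{\ell_\infty}\le(d-m-1)\,\frac{2\int_0^\infty e^{-2u}u^m\,du}{\frac12\int_0^\infty(1+u)e^{-u}u^m\,du}=\frac{16\,(d-K+2)}{(K-1)2^K}<\frac{43\,(d-K+1)}{K2^K}.$$

For $K\in\{2,3\}$, take $y$ uniform and independent of $x$. Then $W=0$ is a minimizer, $\ell=\log K$, and
$$\operatorname{tr}\Sigma=d(1-1/K)\le(K-1)(d-K+1).$$
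In both cases $(K-1)/\log K\le44/(K2^K)$. ∎

For the remaining parts, let $P=[-\tau/S,\tau/S]^m$ with $\tau,S>0$ chosen below. Then $K=2m+2$ and
$$\Psi(u)=\big(1-Q(\tau u/S)\big)^m,\qquad\text{where } Q(\tau)=2\int_\tau^\infty\phi .$$
We let $m\to\infty$. Lemma 5 and (3) give
$$T_\infty/d\le2\,\mathbb E[e^{-2s};\Gamma]+18\,\ell_\infty/a.\tag{14}$$

**Proof of Theorem 2(b).** We may assume $\varepsilon<1/4$. Put $\beta=-\log(1-Q)$. The ratio $\beta((1-\varepsilon)\tau)/\beta(\tau)$ tends to infinity with $\tau$, so we can fix $\tau$ for which it is at least $2/\varepsilon$. Set $S=m\beta(\tau)/\varepsilon$ and $a=e^S$. Then
$$\Psi(S)=e^{-\varepsilon S},\qquad\Psi((1-\varepsilon)S)\le e^{-2S},\qquad\Psi(a)\to1 .$$
In (13), restrict to $[S,S+1]$ for the lower bound, and split at $(1-\varepsilon)S$ for the upper bounds. For large $m$, this gives
$$c\,e^{-(2+\varepsilon)S}\le\ell_\infty\le CSe^{-(2-\varepsilon)S},\qquad\mathbb E[e^{-2s};\Gamma]\le2e^{-(3-2\varepsilon)S}.$$
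By (14),
$$T_\infty/d=O\big(e^{-(3-2\varepsilon)S}\big)=o\big(\ell_\infty^{3/2-2\varepsilon}\big).$$
Also $K=O_\varepsilon(S)=O_\varepsilon(\log(1/\ell_\infty))$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

**Proof of Theorem 2(c).** Choose $\tau$ with $Q(\tau)=1/m$, and set $S=\tau^2/2$ and $a=Se^S$. Then $\log m\sim S$, $\Psi(S)\ge1/4$ and $\Psi(a)\to1$.

The function $u\mapsto e^{u^2/2}Q(u)$ is decreasing. For $0\le u\le S$, it follows that
$$Q\big(\tau(1-u/S)\big)\ge e^{2u-u^2/S}Q(\tau)\ge e^u/m,\qquad\text{so}\qquad\Psi(S-u)\le\exp(-e^u).$$
Use this bound in (13) on $[0,S]$, and use $1/4\le\Psi\le1$ on $[S,\infty)$. We obtain
$$\ell_\infty\asymp\frac{Se^{-S}}a=e^{-2S},\qquad\mathbb E[e^{-2s};\Gamma]\le\frac{Ce^{-2S}}a .$$
By (14), $T_\infty/d\le Ce^{-3S}/S\le C\ell_\infty^{3/2}/S$. Finally, $K=\ell_\infty^{-1/2+o(1)}$ and $\log(eK/\ell_\infty)\asymp S$. ∎

**Theorem 1(c) fails for $d=3$.** Let $K=5$, $s=a(x_1+x_2+x_3)$ and $z=(0,-s,-\lambda x_1,-\lambda x_2,-\lambda x_3)$. Draw $y$ from $p$, so that these weights are optimal. As $\lambda\to\infty$,
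$$\ell\to\mathbb E[h(s);\mathbb R_+^3],\qquad\operatorname{tr}\Sigma\to2\,\mathbb E\big[\|x\|^2\sigma(s)\sigma(-s);\mathbb R_+^3\big].$$
After the substitution $u=ax$, these limits have orders $a^{-3}$ and $a^{-5}$ as $a\to\infty$. Hence $\operatorname{tr}\Sigma\asymp\ell^{5/3}$ is possible with $\ell\to0$.

### B.5 Proof of Proposition 1

For $K=2$ we have $R=2(1-p_y)^2\ge2q^2$, so $\nu(v)\ge2\,\mathbb Eq^2$. Let $r=\|w_1-w_2\|$. If $r=0$, then $\nu(v)/\ell=1/(2\log2)$ and the bound holds.

Otherwise, $\Delta$ has density proportional to $\phi(s/r)$ on $s\ge0$, with $q=\sigma(-\Delta)$ and $\ell=\mathbb Eh(\Delta)$. Binary entropy is concave in $q$ and vanishes at $q=0$, so $\sigma(-s)^2/h(s)$ is decreasing in $s$. So is $\phi(s/r)$. Chebyshev's association inequality for the measure $h(s)\,ds$ gives
$$\frac{\mathbb Eq^2}{\ell}=\frac{\int_0^\infty\sigma(-s)^2\phi(s/r)\,ds}{\int_0^\infty h(s)\phi(s/r)\,ds}\ge\frac{\int_0^\infty\sigma(-s)^2\,ds}{\int_0^\infty h(s)\,ds}=\frac{\log2-1/2}{\pi^2/6}.$$
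By dominated convergence, equality holds in the limit $r\to\infty$.

Under uniform flips, Li et al. (2026) show that the minimizer is aligned with the teacher, with $r\to\infty$ and $\ell\asymp\sqrt\rho$ as $\rho\downarrow0$. There $\nu(v)=2\,\mathbb Eq^2+O(\rho)$, so the constant is attained in the limit. ∎

**Scope of the results.** The theorems concern linear softmax models without intercepts, with Gaussian features, at a population minimizer. The other two relations in the theorem of Li et al. depend on the flip model: $\ell=\Theta(\sqrt\rho)$, and variance $\Theta(\ell^2)$ along the classifier. For example, well-specified logistic labels with large signal strength $r$ have $\ell\asymp r^{-1}$ and variance of order $r^{-3}\asymp\ell^3$ along the classifier. Theorem 2 describes worst cases, and we do not claim that language data attain them.
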